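# Representation Stability under Spectral Sparsification Follows from a Single Forward Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Krishnagopal (2026) proved that passing to an $\varepsilon$-spectral sparsifier changes the filters, hidden representations, and Gram matrix of a polynomial-filter graph neural network by $O(\varepsilon)$. That proof combines a telescoping identity, a forward bound on the hidden states, a recursion for the errors, and a factorization of the Gram difference.

We show that the forward bound suffices once it is taken in the right norm. We treat the dense and sparse runs as one object and measure it in the Lipschitz-algebra norm of a two-point space. The graph operator then has norm at most twice its usual bound, and one induction over the layers gives the theorem under the original hypotheses. With a formal variable inserted, the same lines give the original explicit constants exactly. The statements on distances, class statistics, and gradient descent also follow.

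## 1 Introduction

Many graph neural networks (GNNs) propagate features by applying polynomials of a graph Laplacian $L$ (Defferrard et al., 2016), so their cost grows with the number of edges. Spectral sparsification (Spielman and Teng, 2011; Spielman and Srivastava, 2011) supplies a graph with few edges whose Laplacian obeys

$$
(1-\varepsilon)L\preceq \widetilde L\preceq(1+\varepsilon)L,\qquad 0<\varepsilon<1. \tag{1}
$$

The main result of Krishnagopal (2026, Theorems 1–3) is that the embeddings $Z,\widetilde Z$ computed on the two graphs, and their Gram matrices, differ by $O(\varepsilon)$. After bounding $L-\widetilde L$, the proof has four stages:

1. Prove a telescoping identity for $L^r-\widetilde L^r$ and deduce filter stability.
2. Bound the size of the hidden states by induction.
3. Derive and unroll an error recursion whose coefficients come from stages 1 and 2.
4. Factor $ZZ^\top-\widetilde Z\widetilde Z^\top$ and combine stages 2 and 3.

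This note starts from the question: *can stage 2 do the work of all four?* It can. For a matrix $A$ from the dense run and its counterpart $\widetilde A$ from the sparse run, put

$$
N(A):=\max\{\|A\|,\|\widetilde A\|\}+\frac{\|A-\widetilde A\|}{\varepsilon}. \tag{2}
$$

A bound on $N(A)$ that is independent of $\varepsilon$ is already an $O(\varepsilon)$ stability statement. Moreover, $N$ behaves like an ordinary matrix norm under sums, products, and Lipschitz activations. We can therefore bound the size of the output in the usual way, without following an error through the network.

**Contributions.**

- We prove filter, representation, and Gram stability from one elementary lemma and one scalar recursion (Appendices A.1–A.2). Stages 1, 3, and 4 are no longer separate arguments, and a difference of products is expanded only once.
- We recover the explicit constants of the original paper from the same proof.
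- We deduce its corollaries with smaller numerical factors, and obtain its two training results from one further use of the lemma.

**Relation to prior work.** First, the stability theorem and its consequences are due to Krishnagopal (2026), whose proof is the only one we know of. We keep its estimate of $L-\widetilde L$ and the form of its forward bound, and prove both below. Srinivasa et al. (2020) earlier gave single-layer bounds under sparsification.

Second, perturbation bounds for filters and GNNs appear in Levie et al. (2019), Gama et al. (2020), and Kenlay et al. (2020). The first of these contains the estimate for matrix powers used in stage 1.

Third, it is standard to propagate sizes and Lipschitz constants through a network as separate quantities; see, for example, Herrera et al. (2020). One can also simply observe that a composition of locally Lipschitz maps is locally Lipschitz. That gives a constant for each fixed network, but does not by itself control its dependence on the graph size and the other parameters.

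Finally, our tools are classical. Formula (2) is the norm $\|f\|_\infty+\operatorname{Lip}(f)$ of a Lipschitz algebra (see Sherbert, 1963), for matrix-valued functions on two points at distance $\varepsilon$. The comparison of coefficients in Appendix A.3 is Cauchy's method of majorants. Our contribution is their use to shorten this proof. No proof below relies on a cited result.

## 2 Preliminaries and Main Results

### 2.1 Setup and Notation

Throughout, $L,\widetilde L\in\mathbb R^{n\times n}$ are symmetric, positive semidefinite, and related by (1). The operator and Frobenius norms are written $\|\cdot\|_2$ and $\|\cdot\|_F$. Given $X\in\mathbb R^{n\times d_0}$ and weights $W_k\in\mathbb R^{d_k\times d_{k+1}}$, the network computes

$$
H^{(0)}=X,\qquad H^{(k+1)}=\sigma_k\bigl(p_k(L)H^{(k)}W_k\bigr)\quad(0\le k<K),\qquad Z=H^{(K)}.
$$

A tilde marks the same computation with $\widetilde L$ in place of $L$. The hypotheses are those of Krishnagopal (2026).

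- **(A1) Filters.** Each $p_k$ is a real polynomial.
- **(A2) Nonlinearities.** Each $\sigma_k:\mathbb R\to\mathbb R$ acts entrywise and has Lipschitz constant $L_{\sigma_k}$.
- **(A3) Weights.** $\|W_k\|_2\le B_W$.
- **(A4) Inputs.** $\|X\|_F\le B_X$.
- **(A5) Operators.** $\|L\|_2,\|\widetilde L\|_2\le B_L$.

For $p(x)=\sum_r a_rx^r$, write $\widehat p(x)=\sum_r|a_r|x^r$. Let $c_k=|\sigma_k(0)|\sqrt{nd_{k+1}}$, which vanishes for ReLU and tanh. Define scalar polynomials by

$$
h_0(x)=B_X,\qquad h_{k+1}(x)=L_{\sigma_k}B_W\,\widehat p_k(x)\,h_k(x)+c_k,\qquad h=h_K. \tag{3}
$$

The usual forward bound reads $\|Z\|_F\le h(B_L)$.

### 2.2 Propagation, Representation, and Gram Stability

Evaluating the forward bound at $2B_L$ turns it into a stability constant.

**Theorem 1 (Stability under sparsification).** *Assume (1) and (A1)–(A5), and let $p$ be any real polynomial. Then*

$$
\begin{aligned}
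\|p(L)-p(\widetilde L)\|_2&\le \widehat p(2B_L)\,\varepsilon,\\
\|Z-\widetilde Z\|_F&\le h(2B_L)\,\varepsilon,\\
\|ZZ^\top-\widetilde Z\widetilde Z^\top\|_2\le\|ZZ^\top-\widetilde Z\widetilde Z^\top\|_F&\le h(2B_L)^2\,\varepsilon.
\end{aligned}
$$

The last two lines are Theorems 2 and 3 of Krishnagopal (2026). The proof is in Appendix A.2.

The constants involve only the depth, the filter coefficients, the $L_{\sigma_k}$, the bounds $B_X,B_W,B_L$, and the offsets $c_k$. The offsets are not listed in the original statement of Theorem 2, but they enter its proof and its explicit constant. Section 3.2 shows that they cannot be omitted.

The dependence on graph size is also unchanged, because $h$ is linear in $(B_X,c_0,\dots,c_{K-1})$. For a fixed architecture with $B_X=O(\sqrt n)$ and $B_W,B_L=O(1)$, the last two bounds are $O(\sqrt n\,\varepsilon)$ and $O(n\varepsilon)$. The dependence on $B_L$ is polynomial.

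### 2.3 Explicit Constants

The original paper also gives formulas for its constants. Let $M_k$ be any common upper bound for $\|p_k(L)\|_2$ and $\|p_k(\widetilde L)\|_2$. Both $\widehat p_k(B_L)$ and the original choice $\sup_{\|S\|_2\le B_L}\|p_k(S)\|_2$ are allowed. Set

$$
C_p=\sum_{r\ge1} r|a_r|B_L^r,\qquad \beta_k=L_{\sigma_k}B_WM_k,\qquad B_0'=B_X,\qquad B_{k+1}'=\beta_kB_k'+c_k,
$$

$$
\alpha_k=L_{\sigma_k}B_WC_{p_k}B_k',\qquad C_{\mathrm{rep}}=\sum_{j=0}^{K-1}\alpha_j\prod_{\ell=j+1}^{K-1}\beta_\ell .
$$

**Theorem 2 (Explicit constants).** *Theorem 1 remains true with its three constants replaced by $C_p$, $C_{\mathrm{rep}}$, and $2B_K'C_{\mathrm{rep}}$, respectively.*

These are the constants delivered by the original proofs, so the three original theorems are recovered with no quantitative loss. The only change in the argument is that $2B_L$ becomes $(1+\tau)B_L$ for a formal variable $\tau$; see Appendix A.3.

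### 2.4 Representation Geometry

Write $z_i^\top$ for row $i$ of $Z$. For a class $S_c$ of $n_c$ nodes, let

$$
\mu_c=\frac1{n_c}\sum_{i\in S_c}z_i,\qquad \Sigma_c=\frac1{n_c}\sum_{i\in S_c}(z_i-\mu_c)(z_i-\mu_c)^\top .
$$

**Corollary 1 (Distances and class statistics).** *Let $B_Z$ bound the row norms of $Z$ and $\widetilde Z$. Then*

$$
\bigl|\|z_i-z_j\|_2^2-\|\widetilde z_i-\widetilde z_j\|_2^2\bigr|\le2\|ZZ^\top-\widetilde Z\widetilde Z^\top\|_2,
$$

$$
\|\mu_c-\widetilde\mu_c\|_2\le\frac{\|Z-\widetilde Z\|_F}{\sqrt{n_c}},\qquad
\|\Sigma_c-\widetilde\Sigma_c\|_2\le\frac{2B_Z}{\sqrt{n_c}}\|Z-\widetilde Z\|_F .
$$

*Under the hypotheses of Theorem 1, all three are $O(\varepsilon)$.*

The original distance and covariance bounds have factors $4$ and $8$ where these have $2$. The proof is in Appendix A.4.

### 2.5 Training Dynamics

Let $\Theta=(W_0,\dots,W_{K-1})$, with $\|\Theta\|_F^2=\sum_k\|W_k\|_F^2$, and let $J(\Theta;L)=\frac12\|Z-Y\|_F^2$. Run gradient descent with step size $\eta>0$ on $J(\cdot\,;L)$ and on $J(\cdot\,;\widetilde L)$ from the same starting point. Call the iterates $\Theta^t$ and $\widetilde\Theta^t$. We use three further hypotheses from the original paper.

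- **(A6) Smoothness.** Each $\sigma_k$ has a Lipschitz derivative.
- **(A7) Iterates.** $\|W_k^t\|_2,\|\widetilde W_k^t\|_2\le R$ for all $k$ and all $t\le T$.
- **(A8) Targets.** $\|Y\|_F\le B_Y$.

**Proposition 1 (Training stability at any depth).** *Under (1) and (A1)–(A8), there is $\Lambda>0$, independent of $\varepsilon$ and $t$, such that for $t\le T$,*

$$
\|\Theta^{t+1}-\widetilde\Theta^{t+1}\|_F\le(1+\eta\Lambda)\|\Theta^t-\widetilde\Theta^t\|_F+\eta\Lambda\sum_k\|p_k(L)-p_k(\widetilde L)\|_2
$$

*and*

$$
\|\Theta^t-\widetilde\Theta^t\|_F\le\bigl((1+\eta\Lambda)^t-1\bigr)\,\varepsilon\sum_kC_{p_k}.
$$

Since $(1+\eta\Lambda)^t-1=\eta\Lambda\sum_{j=0}^{t-1}(1+\eta\Lambda)^j$, this gives both Theorem 4 and Proposition 1 of Krishnagopal (2026). The proof is in Appendix A.5.

## 3 Examples

Two exact calculations show what the constants must contain. Neither is used in the proofs.

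### 3.1 Sharpness on a single edge

Let $v=(1,-1)^\top/\sqrt2$ and $L=B_Lvv^\top$, the Laplacian of one weighted edge. Take all widths equal to one, filters with nonnegative coefficients, and

$$
\widetilde L=(1-\varepsilon)L,\qquad X=B_Xv,\qquad W_k=B_W,\qquad \sigma_k(u)=L_{\sigma_k}u.
$$

Then $Z=h(B_L)v$ and $\widetilde Z=h((1-\varepsilon)B_L)v$, where $h=B_X\prod_k(L_{\sigma_k}B_Wp_k)$. The filter, representation, and Gram errors equal $f(B_L)-f((1-\varepsilon)B_L)$ for $f=p_k$, $h$, and $h^2$, respectively.

After division by $\varepsilon$, they tend to $B_Lf'(B_L)$ as $\varepsilon\to0$. These limits are the constants of Theorem 2 with $M_k=p_k(B_L)$, so those constants cannot be lowered in general.

### 3.2 Necessity of the offsets

Let $L$ be the normalized Laplacian of the three-node path, so that $L\mathbf 1\ne0$, and let $\widetilde L=(1-\varepsilon)L$. Take $K=2$, all widths equal to one, and

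$$
X=0,\qquad W_0=W_1=1,\qquad p_0(x)=p_1(x)=x,\qquad \sigma_0(u)=u+b,\qquad \sigma_1(u)=u.
$$

Then $\|Z-\widetilde Z\|_F=\varepsilon|b|\,\|L\mathbf 1\|_2$. This is unbounded in $b$, while every parameter in (A1)–(A5) stays fixed. A constant valid in this generality must therefore depend on the values $\sigma_k(0)$.

## 4 Conclusion

Filter, representation, and Gram stability are three instances of one size estimate. Sparsification enters only to bound the graph operator in the norm (2), and the ordinary forward bound does the rest. Applied to backpropagation, the same norm gives stability of training.

**Limitations.** The original argument is already elementary, and the gain here is in the number of separate estimates needed. The constants of Theorem 1 can be much larger than those of Theorem 2. Both are worst-case bounds and can grow exponentially with depth.

## A Proofs

Sections A.1 and A.2 contain the entire proof of Theorem 1.

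### A.1 Auxiliary bounds

For a pair $(A,\widetilde A)$ in a normed space, write (2) as $N(A)=s(A)+g(A)$, where

$$
s(A)=\max\{\|A\|,\|\widetilde A\|\},\qquad g(A)=\|A-\widetilde A\|/\varepsilon .
$$

We name a pair by its first member and apply every operation to both members. Since $s$ is a norm on pairs and $g$ is a seminorm, $N$ is a norm. It equals $\|A\|$ when $A=\widetilde A$. Subscripts $2$ and $F$ indicate the underlying matrix norm.

**Lemma 1 (Products and Lipschitz maps).** *Let $*$ be a bilinear map between normed spaces with $\|A*B\|\le\|A\|\|B\|$, and let $\varphi$ be an $\ell$-Lipschitz map between normed spaces. Then*

$$
N(A*B)\le N(A)N(B),\qquad N(\varphi(A))\le\ell N(A)+\|\varphi(0)\| .
$$

*Proof.* Using $A*B-\widetilde A*\widetilde B=(A-\widetilde A)*B+\widetilde A*(B-\widetilde B)$, we have

$$
\begin{aligned}
s(A*B)&\le s(A)s(B), &\qquad g(A*B)&\le g(A)s(B)+s(A)g(B),\\
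s(\varphi(A))&\le\ell s(A)+\|\varphi(0)\|, &\qquad g(\varphi(A))&\le\ell g(A).
\end{aligned} \tag{4}
$$

Add the two inequalities in each row. ∎

The lemma applies to matrix products through the standard inequalities

$$
\|AB\|_2\le\|A\|_2\|B\|_2,\qquad \|AHW\|_F\le\|A\|_2\|H\|_F\|W\|_2,\qquad \|AB^\top\|_F\le\|A\|_F\|B\|_F .
$$

It also applies to the entrywise map $\sigma_k$. This map is $L_{\sigma_k}$-Lipschitz for $\|\cdot\|_F$ and sends the zero matrix to a matrix of Frobenius norm $c_k$.

### A.2 Proof of Theorem 1

By (1) and (A5),

$$
-\varepsilon B_LI\preceq-\varepsilon L\preceq\widetilde L-L\preceq\varepsilon L\preceq\varepsilon B_LI .
$$

Thus $g_2(L)\le B_L$. Also $s_2(L)\le B_L$, so $N_2(L)\le x:=2B_L$. Lemma 1 gives

$$
N_2(p(L))\le\sum_r|a_r|\,N_2(L)^r\le\widehat p(x), \tag{5}
$$

$$
N_F(H^{(k+1)})\le L_{\sigma_k}B_W\,N_2(p_k(L))\,N_F(H^{(k)})+c_k, \tag{6}
$$

$$
N_F(ZZ^\top)\le N_F(Z)^2. \tag{7}
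$$

Since $N_F(X)\le B_X$, induction using (5), (6), and (3) yields $N_F(H^{(k)})\le h_k(x)$. Hence $N_F(Z)\le h(x)$ and $N_F(ZZ^\top)\le h(x)^2$. The theorem follows because $\|A-\widetilde A\|\le\varepsilon N(A)$ for every pair and $\|\cdot\|_2\le\|\cdot\|_F$. ∎

### A.3 Proof of Theorem 2

Redefine $N=s+\tau g$, where $\tau$ is an indeterminate, and read inequalities between polynomials in $\tau$ coefficient by coefficient. Such inequalities can be added and multiplied, because all coefficients are nonnegative. The triangle inequality still holds, and so does Lemma 1, by (4). Therefore (5)–(7) hold with $x=(1+\tau)B_L$.

The coefficient of $\tau$ in (5) gives $g_2(p(L))\le C_p$, which is the first claim. Consequently $N_2(p_k(L))\le M_k+C_{p_k}\tau$. Now (6) and (7) give $N_F(Z)\le q_K$ and $N_F(ZZ^\top)\le q_K^2$, where

$$
q_0=B_X,\qquad q_{k+1}=L_{\sigma_k}B_W(M_k+C_{p_k}\tau)\,q_k+c_k .
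$$

The constant term of $q_k$ is $B_k'$. A linear term of $q_K$ takes its factor $\tau$ from exactly one layer $j$, and that layer contributes $\alpha_j\prod_{\ell>j}\beta_\ell$. Thus

$$
q_K=B_K'+C_{\mathrm{rep}}\tau+\cdots,\qquad q_K^2=(B_K')^2+2B_K'C_{\mathrm{rep}}\tau+\cdots .
$$

Comparing coefficients of $\tau$ proves the other two claims. ∎

### A.4 Proof of Corollary 1

With $u=e_i-e_j$, we have $\|z_i-z_j\|_2^2=u^\top ZZ^\top u$ and $\|u\|_2^2\le2$. This gives the distance bound.

Let $Z_c$ consist of the rows of $Z$ indexed by $S_c$. Then $\mu_c=Z_c^\top\mathbf 1/n_c$ and $\|\mathbf 1\|_2=\sqrt{n_c}$, which gives the mean bound.

Finally, $n_c\Sigma_c=Z_c^\top PZ_c$, where $P=I-\mathbf 1\mathbf 1^\top/n_c$ is an orthogonal projection. The product $A*B=A^\top PB$ satisfies $\|A*B\|_2\le\|A\|_F\|B\|_F$, and $s_F(Z_c)\le\sqrt{n_c}B_Z$. The first row of (4) therefore gives

$$
n_c\|\Sigma_c-\widetilde\Sigma_c\|_2\le2\sqrt{n_c}\,B_Z\|Z-\widetilde Z\|_F .
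$$

Divide by $n_c$. ∎

### A.5 Proof of Proposition 1

Put

$$
S_k=p_k(L),\qquad \rho=\sum_k\|S_k-\widetilde S_k\|_2,\qquad \delta_t=\|\Theta^t-\widetilde\Theta^t\|_F+\rho .
$$

We claim that, for $t\le T$,

$$
\|\nabla_\Theta J(\Theta^t;L)-\nabla_\Theta J(\widetilde\Theta^t;\widetilde L)\|_F\le\Lambda\delta_t . \tag{8}
$$

If $\delta_t=0$, the two gradients coincide. Otherwise pair the two runs at time $t$ and use the real-valued norm (2) with $\delta_t$ in place of $\varepsilon$. Lemma 1 holds for any positive denominator. The inputs satisfy

$$
N_2(S_k)\le\widehat p_k(B_L)+1,\qquad N_2(W_k)\le R+1,\qquad N_F(X)\le B_X,\qquad N_F(Y)\le B_Y .
$$

The gradient is computed from these inputs by the forward pass, followed by $D_K=Z-Y$ and, for $k=K-1,\dots,0$,

$$
G_k=D_{k+1}\odot\sigma_k'(S_kH^{(k)}W_k),\qquad D_k=S_kG_kW_k^\top,\qquad \nabla_{W_k}J=(S_kH^{(k)})^\top G_k .
$$

Here $\odot$ is the entrywise product, for which $\|A\odot B\|_F\le\|A\|_F\|B\|_F$. Each step is a subtraction, a transposition, a product covered by Lemma 1, or one of the Lipschitz maps $\sigma_k,\sigma_k'$.

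Applying the triangle inequality and Lemma 1 along these finitely many steps gives $N_F(\nabla_{W_k}J)\le\Lambda_k$. The number $\Lambda_k$ depends only on the input bounds above, the dimensions, and the Lipschitz constants and values at zero of the activations and their derivatives. This proves (8) with $\Lambda=1+\sum_k\Lambda_k$.

Subtracting the two gradient updates now gives $\delta_{t+1}\le(1+\eta\Lambda)\delta_t$, which is the first assertion. Since $\delta_0=\rho$,

$$
\|\Theta^t-\widetilde\Theta^t\|_F=\delta_t-\rho\le\bigl((1+\eta\Lambda)^t-1\bigr)\rho .
$$

Theorem 2 gives $\rho\le\varepsilon\sum_kC_{p_k}$, and the second assertion follows. ∎
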